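# The Price of Accuracy in Online No-Substitution $k$-means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

In no-substitution clustering, points arrive one at a time, and a point can become a center only at the moment it arrives. For random arrival order, algorithms with a large constant approximation ratio are known. Can an online algorithm be essentially as good as the offline optimum, and how many centers does this take?

We give a polynomial-time $(1+\varepsilon)$-approximation that takes $O(k/\varepsilon+k\log k)$ centers when the number of points $n$ is known. With $O(\sqrt{nk})$ centers, the cost can be made no larger than the optimal cost. We also prove a lower bound, which shows that the optimal number of centers is $\Theta(\min\{k/\varepsilon,\sqrt{nk}\})$ for all $k\ge2$ and $0\le\varepsilon\le1/\log_2k$. When $n$ is unknown, $O(\frac k\varepsilon\log\frac{2n}k)$ centers suffice, and in general metric spaces this is optimal up to a factor of $\log\frac1\varepsilon$. The algorithms need no assumption on the data and work for any fixed power of any metric.

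## 1 Introduction

Choosing a cluster center is sometimes an action that cannot be postponed or undone, such as enrolling a visiting patient in a trial. The *no-substitution* setting (Hess and Sabato, 2020; Moshkovitz, 2021) models this situation. An algorithm in this setting has two goals: a cost close to that of the best $k$ data points, and a number of centers close to $k$.

Moshkovitz (2021) studied the second goal for constant $k$ and a constant approximation ratio. She showed that for $k\ge2$ the number of centers is linear in $n$ under worst-case order, logarithmic under random order, and constant if in addition $n$ is known. The ratio of her algorithms grows as $\exp(O(k\log k))$. Hess, Moshkovitz and Sabato (2021) reduced it to a large absolute constant.

These analyses replace each optimal center by a typical point of its cluster, and this loses a factor of $2$. Suppose the data consists of the origin and $n-1$ orthonormal vectors. Any $o(n)$ centers that miss the origin cost about twice the optimum. To do better, an algorithm has to recognize an exceptional point on its only appearance, when many of the points it would serve have not arrived yet. We show that this is possible for every dataset, and we determine how many centers it takes.

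### 1.1 The online framework

Let $X$ be a dataset of $n\ge k$ points in a metric space, with repetitions allowed. We present the results for the $k$-means cost, $d(x,y)=\mathrm{dist}(x,y)^2$. Section 5 covers other powers. Write
$$d(x,S)=\min_{c\in S}d(x,c),\qquad cost(S)=\sum_{x\in X}d(x,S),\qquad opt=\min_{O\subseteq X,\,|O|\le k}cost(O).$$

The points arrive in a uniformly random order $x_1,\dots,x_n$. The algorithm must decide whether to *take* $x_t$ as a center before it sees $x_{t+1}$, and the decision is permanent. At the end it pays $cost(S)$, where $S$ is the set of taken points.

As in Moshkovitz (2021) and Hess et al. (2021), the benchmark uses centers from the data. In $\mathbb R^d$, allowing arbitrary centers lowers it by a factor of at most $2$.

### 1.2 Our contribution

**Irrevocable decisions need not lose accuracy.** We give an efficient $(1+\varepsilon)$-approximation whose number of centers does not depend on $n$. We know of no earlier no-substitution algorithm that guarantees a ratio below $2$ with $o(n)$ centers.

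**The trade-off.** Table 1 summarizes the bounds. For known $n$ and $k\ge2$, they match up to a constant on the whole range $0\le\varepsilon\le1/\log_2k$. The number of centers grows like $k/\varepsilon$ until it reaches $\sqrt{nk}$, and then the error disappears altogether. For unknown $n$ and fixed $\varepsilon$, our bound matches the $\Omega(k\log\frac nk)$ lower bound that Moshkovitz (2021) proved for every constant ratio.

| Ratio | Is $n$ known? | Upper bound | Lower bound |
|---|---|---|---|
| $1+\varepsilon$ | yes | $O(k/\varepsilon+k\log k)$ | $\Omega(\min\{k/\varepsilon,\sqrt{nk}\})$ |
| $1+\varepsilon$ | no | $O(\frac k\varepsilon\log\frac{2n}k)$ | $\Omega(\frac k\varepsilon\log\frac nk\,/\log\frac1\varepsilon)$ |
| $1$ | either | $O(\sqrt{nk})$ | $\Omega(\sqrt{nk})$ |

*Table 1: Number of centers under random order. Theorems 4–8 give the parameter ranges.*

**Technical contribution.** The main tool is a procedure that improves a given set of centers online (Theorem 2). Given a price $\theta$, it ensures that adding any one fixed data point in hindsight would save only $O(\theta)$ in expectation. The obstacle is that centers selected for their value on past points overfit those points. Our procedure randomizes its choices, and it takes as a center every point that would have noticeably changed these choices had it arrived earlier. For the remaining points, past and future are nearly interchangeable. The argument needs no union bound over sets of centers, and so it loses no logarithmic factor.

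### 1.3 Related work

The closest result is that of Hess et al. (2021): a constant ratio with $O(k\log^2k)$ centers, for random order and known $n$. It is proved for $k$-median, and the authors note that it extends to $k$-means. Hess and Sabato (2020) take exactly $k$ centers from an i.i.d. sample in a bounded space, with a constant ratio and an additive error. Liberty et al. (2016) and Bhattacharjee and Moshkovitz (2021) treat arbitrary order, with bounds that depend on the geometry of the data.

In online facility location (Meyerson, 2001), a point pays its distance on arrival. There, no ratio below $2$ is possible even in random order (Kaplan et al., 2023). See Huang and Jiang (2026) for recent upper bounds. Our Algorithm 2 is Meyerson's sampling rule with an estimated price, and we use it only as a starting point.

Offline, extra centers have long been known to give ratio $1+\varepsilon$ (Lin and Vitter, 1992; Young, 2000). Taking a point when its marginal gain passes a threshold is standard in submodular maximization (Badanidiyuru et al., 2014). The optimal limiting ratio of the submodular secretary problem was found recently (Abdi et al., 2026). These secretary algorithms have a value oracle, whereas our objective depends on points that have not arrived. In our lower bounds a late point reveals which early point mattered. This is a familiar device in that literature; see Agrawal et al. (2019) for a related impossibility result.

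The analysis of Algorithm 1 borrows two ideas from differential privacy. Stability implies generalization (Dwork et al., 2015), and a noisy greedy algorithm needs to charge an element only for the selections that serve it (Gupta et al., 2010; Kaplan et al., 2021).

## 2 Preliminaries

**Definition 1.** An algorithm is an *$a$-approximation with $\ell$ centers* if, for every dataset, with probability at least $0.9$ it takes at most $\ell$ points and its cost is at most $a\cdot opt$. The probability is over the order and the algorithm's coins.

We write $A\lesssim B$ for $A=O(B)$, $u_+=\max\{u,0\}$, and $\langle u\rangle=\min\{u,1\}$. We use the conventions $d(x,\emptyset)=\infty$, $0/0=0$, and $u/0=\infty$ for $u>0$. With $K=2$,
$$d(x,y)\le K\,(d(x,v)+d(v,y)).\tag{1}$$

Let $X_t=\{x_1,\dots,x_t\}$. For $Y\subseteq X$, let $opt(Y)$ be the least cost of serving $Y$ with $k$ centers from $X$. This quantity is monotone in $Y$.

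We fix a deterministic polynomial-time offline constant-factor approximation, such as local search (Gupta and Tangwongsan, 2008). Let $V(Y)$ be the cost of the at most $k$ centers that it chooses from $Y$. Moving each center to its nearest point of $Y$ at most doubles distances, so
$$opt(Y)\le V(Y)\lesssim opt(Y).$$

## 3 Improving a given set of centers

Suppose we already hold a nonempty set of centers $S_0$, and a dataset $Y$ is about to arrive. Let $b(y)=d(y,S_0)$, and fix a price $\theta\ge0$.

**Theorem 2.** *Algorithm 1, which does not need to know $|Y|$, takes a set $S$ with the following properties.*

*(a) For every order of $Y$,* $\ \mathbb E|S|\lesssim\sum_{y\in Y}\langle b(y)/\theta\rangle$.

*(b) If the order is random, then for every $o\in Y$,*
$$\mathbb E\sum_{y\in Y}\big(d(y,S_0\cup S)-d(y,o)\big)_+\le11\,\theta.$$

A natural rule is to take a point whenever it saves at least $\theta$ on the points seen so far. This takes few centers. However, the centers are chosen because they serve the past, so the past may be served better than the future. A valuable point can then look useless when it arrives.

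To control this effect we keep two *panels*, $j=1,2$. Panel $j$ has a set $W_j$ of *witnesses* and a set $T_j$ of *accepted* points. A point serves as a *candidate* for one panel and as a witness for the other. Define the saving of $y$ from $x$, and the *gain* of $x$, by
$$\Delta_T(y,x)=\big(d(y,S_0\cup T)-d(y,x)\big)_+,\qquad g_j(x)=\sum_{y\in W_j}\Delta_{T_j}(y,x).$$

A candidate $x$ with gain $g$ is accepted with probability
$$f_x(g)=\tfrac12\exp\!\big(-a(x)\,(1-g/\theta)_+\big),\qquad\text{where } a(x)=2\ln\frac{e\theta}{b(x)}.$$
The threshold is sharper for candidates close to $S_0$. There may be very many such candidates, but all of them together can bring a witness only a little closer to a center.

The *influence* of an arriving point $y$ on panel $j$ is
$$I_j(y)=\sum_x\Big[f_x\big(g_j(x)+\Delta_{T_j}(y,x)\big)-f_x\big(g_j(x)\big)\Big].$$
The sum is over the earlier candidates $x$ of panel $j$, with $g_j(x)$ and $T_j$ as they were when $x$ arrived. It measures how much $y$ would have raised the acceptance probabilities had it been a witness from the start.

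> **Algorithm 1:** $\mathrm{Refine}(S_0,\theta)$
>
> Start with $W_1,W_2,T_1,T_2$ empty. For each arriving point $x$:
>
> 1. If $b(x)>\theta$, take $x$ and move to the next point. If $b(x)=0$, move to the next point.
> 2. If $g_1(x)\ge\theta$ or $g_2(x)\ge\theta$, take $x$.
> 3. If $I_1(x)>1/4$ or $I_2(x)>1/4$, take $x$.
> 4. Draw $j\in\{1,2\}$ uniformly, and make $x$ a candidate of panel $j$. With probability $f_x(g_j(x))$, add $x$ to $T_j$ and take it.
> 5. Add $x$ to $W_{3-j}$.

Lines 2 and 3 do not change the panels. Lines 4 and 5 are executed even if Line 2 or 3 took $x$.

For part (a), the main step is to show that $y$ has large influence with probability only $O(b(y)/\theta)$. For part (b), consider a point $y$ that arrives after $o$, and suppose that neither is taken. We exchange their positions in the order. Since $y$ has small influence, the same history remains at least half as likely. After the exchange, $y$ belongs to an initial segment of the witnesses whose total saving from $o$ is at most $2\theta$. The proof is in Appendix A.1.

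## 4 How many centers are needed?

### 4.1 A coarse solution

We will apply Theorem 2 to each of the $k$ optimal centers, so we need a price of at most about $\varepsilon\cdot opt/k$. We get both the price and $S_0$ from the first $\Theta(\varepsilon n)$ points. Define
$$\theta_t=\frac1k\max_{u\le t}V(X_u),\qquad\theta_0=0.$$
These prices are nondecreasing, and $opt(X_t)\le k\theta_t\lesssim opt(X_t)$.

> **Algorithm 2:** $\mathrm{Coarse}(w)$, for an integer $w\ge0$
>
> 1. Observe the first $s=99w$ points without taking any.
> 2. For $t>s$, take $x_t$ with probability $\langle d(x_t,B_{t-1})/\theta_{t-1}\rangle$. Here $B_t$ is the set of points that this algorithm has taken from $X_t$.

**Lemma 3.** *Let $100w\le n$.*

*(a) If $\max\{1,100w\}\le t<n$, then* $\ \mathbb E\langle d(x_{t+1},B_t)/\theta_t\rangle\lesssim k/t$.

*(b) There is an event $\mathcal F$ of probability at least $0.99$ with* $\ \mathbb E\big[|B_{100w}|\,\mathbf 1_{\mathcal F}\big]\lesssim k$.

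*(c) There are numbers $\sigma(y)$, independent of the order, with $\sum_{y\in X}\sigma(y)\lesssim opt$. There is also a set $\mathcal E$ of orders, of probability at least $1-2ks/n$, such that for every order in $\mathcal E$ and every $y\in X$,*
$$\mathbb E[d(y,B_n)\mid\text{order}]\le\sigma(y).$$

Part (a) is used twice. It bounds the rate at which Algorithm 2 takes centers, and it bounds the sum in Theorem 2(a). Part (c) handles the few points that arrive before Algorithm 1 starts, or whose optimal center does.

### 4.2 Random order and known $n$

Throughout, $c>0$ is a small constant fixed in Appendix A.3, and $\gamma=c\varepsilon$.

> **Algorithm 3:** known $n$
>
> 1. If $n\le2k/\gamma$, take all points. Otherwise set $t=\lfloor\gamma n\rfloor$ and $w=\lfloor t/(100k)\rfloor$.
> 2. Run $\mathrm{Coarse}(w)$ on the whole stream.
> 3. In parallel, run $\mathrm{Refine}(B_t,\theta_t)$ on $x_{t+1},\dots,x_n$.

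**Theorem 4.** *For every $k\ge1$ and $\varepsilon\in(0,1]$, Algorithm 3 is a polynomial-time $(1+\varepsilon)$-approximation with $O(k/\varepsilon+k\log k)$ centers.*

The term $k/\varepsilon$ is necessary, even in Euclidean space and with unlimited running time.

**Theorem 5.** *Let $n\ge k\ge2$ and $\varepsilon\in[0,1]$. If an algorithm that knows $n$ is a $(1+\varepsilon)$-approximation with $\ell$ centers for Euclidean $k$-means, then $\ell=\Omega(\min\{k/\varepsilon,\sqrt{nk}\})$.*

The hard dataset has $\lfloor k/2\rfloor$ groups, each made of about $1/\varepsilon$ identical stars. Each group also has a *key* point, which serves all of its stars but one. The hub of the remaining star is needed. Until the key arrives, nothing tells the algorithm which hub this is.

### 4.3 Random order and unknown $n$

Without $n$ we do not know when to start Algorithm 1. We therefore start a new copy whenever the length of the stream doubles.

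> **Algorithm 4:** unknown $n$, with horizons $N_0,N_1,\dots$
>
> 1. Take the first $N_0$ points.
> 2. Run $\mathrm{Coarse}(0)$ on the whole stream.
> 3. For each $j\ge0$, let $t_j=2^jk$. Run an independent copy of $\mathrm{Refine}(B_{t_j},\theta_{t_j})$ on the points $x_t$ with $t_j<t\le N_j$.

**Theorem 6.** *For every $k\ge1$ and $\varepsilon\in(0,1]$, Algorithm 4 with $N_j=\lceil2t_j/\gamma\rceil$ is a polynomial-time $(1+\varepsilon)$-approximation with $O(\frac k\varepsilon\log\frac{2n}k)$ centers. The same bound holds for its expected number of centers.*

One might hope that the two lower bounds $k/\varepsilon$ and $k\log\frac nk$ only add up. In general metric spaces they essentially multiply.

**Theorem 7.** *There are constants $k_0,\varepsilon_0>0$ for which the following holds. Let $k\ge k_0$, $0<\varepsilon\le\varepsilon_0$ and $n\ge k/\varepsilon^4$. Suppose an algorithm is not given the size of the dataset and is a $(1+\varepsilon)$-approximation in every metric space. Then on some dataset of size $n$, its expected number of centers is*
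$$\Omega\!\left(\frac k\varepsilon\cdot\frac{\log(n/k)}{\log(1/\varepsilon)}\right).$$

### 4.4 The case of $\varepsilon=0$

**Theorem 8.** *There is a polynomial-time algorithm that does not know $n$ and is a $1$-approximation with $O(\sqrt{nk})$ centers.*

Taking a random $O(\varepsilon)$ fraction of the points removes an $\varepsilon$ fraction of the cost, which cancels the error of a $(1+\varepsilon)$-approximation. The two expenses, $k/\varepsilon$ and $\varepsilon n$, balance at $\varepsilon=\sqrt{k/n}$. By Theorem 5 the result is optimal for $k\ge2$. So at ratio $1$, knowing $n$ is worth only a constant factor.

## 5 General cost function

All the results hold for $d(x,y)=\mathrm{dist}(x,y)^z$ with any fixed $z\ge1$, and in particular for $k$-median. Only the constants depend on $z$. Inequality (1) holds with $K=2^{z-1}$, and the appendix proves the upper bounds and Theorem 7 in this generality. In the proof of Theorem 5, the costs $4,6,8$ become $4^{z/2},6^{z/2},8^{z/2}$, and the numerical constants change accordingly.

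Unlike Moshkovitz (2021), we need more than (1): Claim 9 uses the exact triangle inequality for $\mathrm{dist}$.

## 6 Conclusion

In random order, irrevocable decisions do not limit the accuracy of clustering. They only raise the number of centers, to $\Theta(\min\{k/\varepsilon,\sqrt{nk}\})$ when $n$ is known and $\varepsilon\le1/\log_2k$.

Our bounds leave two gaps. We do not match the additive term $k\log k$, which dominates for larger $\varepsilon$. For unknown $n$, a factor of $\log\frac1\varepsilon$ separates Theorems 6 and 7. We have also not optimized the constants or the memory, and the algorithms store all past points.

## Appendix A. Proofs of main theorems and claims

### A.1 Improving a given set of centers

Call $y$ *active* if $0<b(y)\le\theta$, and for such a point put $\beta_y=b(y)/\theta$. Only active points get past Line 1.

**Claim 9.** *For every order, every active $y$ and each panel $j$,* $\ \Pr(I_j(y)>1/4)\lesssim\beta_y$.

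*Proof.* Fix the assignment of points to panels. Let $v_1,v_2,\dots$ be the candidates of panel $j$ that precede $y$. Let $p_i$ be the acceptance probability of $v_i$, and let
$$\ell_i=a(v_i)\,\Delta_{T_j}(y,v_i)/\theta,$$
evaluated when $v_i$ arrives. Both numbers are determined by the decisions on $v_1,\dots,v_{i-1}$.

We first bound the $\ell_i$ deterministically. Let $R=\mathrm{dist}(y,S_0)$. Suppose $\ell_i>0$, and let $r'=\mathrm{dist}(y,v_i)$ and $r=\mathrm{dist}(y,S_0\cup T_j)$, so that $r'<r\le R$. For every $u\in[r',r]$, the triangle inequality gives $\mathrm{dist}(v_i,S_0)\ge R-u$. Since $\Delta_{T_j}(y,v_i)=\int_{r'}^rzu^{z-1}du$,
$$\ell_i\le\frac{2zR^{z-1}}\theta\int_{r'}^r\ln\frac{e\theta}{(R-u)^z}\,du.$$

The integrand is positive on $[0,R)$. The intervals $[r',r]$ of accepted candidates have disjoint interiors. Hence each single $\ell_i$, and also the sum of $\ell_i$ over all accepted candidates, is at most
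$$L:=\frac{2zR^{z-1}}\theta\int_0^R\ln\frac{e\theta}{(R-u)^z}\,du=2z\beta_y\Big(1+z+\ln\frac1{\beta_y}\Big).$$
Note that $L^2\lesssim\beta_y\le1$.

Let $A=\sum_ip_i\ell_i$. Given the decisions before $v_i$, the expectation of $\sum_{m\ge i}p_m\ell_m$ equals the expected sum of $\ell_m$ over accepted candidates with $m\ge i$. This is at most $L$. Therefore
$$\mathbb EA^2\le2\,\mathbb E\sum_ip_i\ell_i\sum_{m\ge i}p_m\ell_m\le2L\,\mathbb EA\le2L^2.$$

Finally, $f_x(g+\Delta)\le f_x(g)\,e^{a(x)\Delta/\theta}$. So $I_j(y)\le\sum_ip_i(e^{\ell_i}-1)\le e^LA\lesssim A$. Markov's inequality for $A^2$ gives the claim. ∎

**Proof of Theorem 2(a).** Line 1 takes exactly the points with $b(y)>\theta$. Let $\Sigma=\sum\beta_y$, summed over the active points. We show that each other line takes $O(\Sigma)$ points in expectation.

The savings of a witness $y$ from the candidates accepted by its panel telescope to at most $b(y)$. So the gains of all accepted candidates sum to at most $\theta\Sigma$.

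- *Line 4.* At most $2\Sigma$ accepted candidates have gain above $\theta/2$. A candidate $x$ with gain at most $\theta/2$ is accepted with probability at most $e^{-a(x)/2}\le\beta_x$.
- *Line 2.* If $g_j(x)\ge\theta$, then panel $j$ goes on to accept $x$ with probability $1/4$. At most $\Sigma$ such acceptances can occur, so this line takes at most $4\Sigma$ points in expectation.
- *Line 3.* Apply Claim 9. ∎

**Proof of Theorem 2(b).** Let $loss(y)=(d(y,S_0\cup S)-d(y,o))_+$. All losses vanish if $o$ is taken or $b(o)=0$, so assume that $o$ is active. Inactive points have no loss and do not affect the panels, so we discard them. By symmetry, we condition throughout on $o$ being a candidate of panel 1.

Clearly $loss(o)\le\theta$. Every point before $o$ is a witness of some panel. If $o$ is not taken, these points have total loss at most $g_1(o)+g_2(o)<2\theta$. It remains to bound the expected loss of the points after $o$ by $8\theta$.

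*A quantity with a small sum.* In any run, consider $T_1$ and $W_1$ when $o$ arrives. For $y\in W_1$ define
$$\psi(y)=\Delta_{T_1}(y,o)\cdot\mathbf 1\Big[\sum_{v\in W_1,\ v\text{ before }y}\Delta_{T_1}(v,o)<\theta\Big],$$
and let $\psi(y)=0$ for all other points. Each saving is at most $\theta$, so in every run $\sum_y\psi(y)\le2\theta$. It therefore suffices to prove, for each $y\ne o$, that
$$\mathbb E\big[loss(y)\,\mathbf 1[o\text{ before }y]\big]\le4\,\mathbb E\,\psi(y).\tag{2}$$

*Two experiments.* Fix an order $\pi$ in which $o$ precedes $y$. Fix also the panel assignments of all points other than $o$ and $y$.

- Experiment 1 runs the algorithm on $\pi$.
- Experiment 2 runs it on $\pi$ with $o$ and $y$ exchanged, conditioned on $y$ being a witness of panel 1.

Let $P$ be the set of witnesses of panel 1 that precede the earlier of the two exchanged positions. Let $v_1,\dots,v_h$ be the candidates of panel 1, other than $o$, that precede the later position. These are the same in both experiments.

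A *history* $\tau\in\{0,1\}^h$ records which $v_i$ are accepted. Let $T(\tau)$ be the accepted set, and put
$$\phi(\tau)=\Delta_{T(\tau)}(y,o)\cdot\mathbf 1\Big[\sum_{v\in P}\Delta_{T(\tau)}(v,o)<\theta\Big].$$
In Experiment 2 we have $\psi(y)=\phi(\tau)$.

In Experiment 1, suppose $loss(y)>0$. Then neither $o$ nor $y$ is taken. So $o$ is not accepted, $g_1(o)<\theta$, and $I_1(y)\le1/4$. Savings only decrease as $T_1$ grows, so the indicator in $\phi(\tau)$ equals $1$. Since $T(\tau)\subseteq S$, we get $loss(y)\le\phi(\tau)$.

*Comparing probabilities.* Fix a history $\tau$. Let $p_i$ be the acceptance probability of $v_i$ along $\tau$ in Experiment 1 when $o$ is not accepted. Let $q_i$ be the corresponding probability in Experiment 2.

A rejected candidate does not change its panel. So the two panels differ only in the additional witness $y$. Hence $p_i\le q_i\le1/2$, and $\sum_i(q_i-p_i)$ is at most the value of $I_1(y)$ in Experiment 1.

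Call $\tau$ *stable* if $\sum_i(q_i-p_i)\le1/4$. By the above, $loss(y)>0$ only for stable histories. For a stable history,
$$\prod_{i:\tau_i=1}\frac{q_i}{p_i}\prod_{i:\tau_i=0}\frac{1-q_i}{1-p_i}\ \ge\ \prod_i\big(1-2(q_i-p_i)\big)\ \ge\ 1-2\sum_i(q_i-p_i)\ \ge\ \frac12.$$
Thus $\Pr_1(\tau\text{ occurs and }o\text{ is not accepted})\le2\Pr_2(\tau\text{ occurs})$. Multiplying by $\phi(\tau)$ and summing over stable histories gives $\mathbb E_1\,loss(y)\le2\,\mathbb E_2\,\psi(y)$.

Now average over $\pi$ and the assignments. The exchange is a bijection from the orders with $o$ before $y$ to the orders with $y$ before $o$. The conditioning in Experiment 2 has probability $1/2$, which costs another factor of $2$. This proves (2).

The total expected loss is at most $\theta+2\theta+8\theta=11\theta$. ∎

### A.2 The coarse solution

For a nonempty cluster $C$ with center $\mu$, let $r_C=\frac2{|C|}\sum_{x\in C}d(x,\mu)$. The *core* of $C$ is $\{x\in C:d(x,\mu)\le r_C\}$. By Markov's inequality, it contains at least half of $C$.

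**Claim 10.** *Fix the order. If $m\ge1$ of the points $x_{s+1},\dots,x_t$ satisfy $d(x,\mu)\le r$, then $\mathbb E\,d(\mu,B_t)\le K(r+\theta_t/m)$.*

*Proof.* The prices are determined by the order. Let $\lambda>0$, and suppose $d(\mu,B_t)>K(r+\lambda)$. Then none of the $m$ points was taken, although by (1) each had cost above $\lambda$ on arrival. This has probability at most $(1-\langle\lambda/\theta_t\rangle)^m\le e^{-m\lambda/\theta_t}$. Integrate over $\lambda$. ∎

**Proof of Lemma 3(a).** Condition on the set $X_{t+1}$. Fix an optimal clustering of this set with at most $k+1$ centers from $X$, and let $U$ be its cost. Whichever point is last, we have $U\le opt(X_t)\le k\theta_t$, because that point can be the additional center.

Condition also on $x_{t+1}=x$. Let $C$ be its cluster, with center $\mu$, and let $m$ be the number of core points of $C$ among $x_{s+1},\dots,x_t$. By (1) and Claim 10,
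$$\mathbb E\big[\langle d(x,B_t)/\theta_t\rangle\mid\text{order}\big]\lesssim\frac{k\,(d(x,\mu)+r_C)}U+\frac1{m+1}.$$
For $m=0$ this bound is trivial.

The set $X_t$ contains at least $|C|/2-1$ core points of $C$, and $t-s\ge t/100$. So Claim 12 gives $\mathbb E\frac1{m+1}\le200/|C|$.

Summed over the $t+1$ choices of $x$, the first term gives at most $3k$ and the second at most $200(k+1)$. These choices are equally likely, so the average is $O(k/t)$. ∎

**Proof of Lemma 3(b).** Assume $w\ge1$, since otherwise there is nothing to prove. Split the first $100w$ points into $100$ consecutive blocks of size $w$, and let $Q$ be the last block. Let $\mathcal F$ be the event $opt(Q)\le opt(X_s)$. If $\mathcal F$ fails, then $Q$ has a strictly larger optimum than every other block. By symmetry this has probability at most $0.01$.

Condition on $x_1,\dots,x_s$ and on the set $Q$, and assume $\mathcal F$. Fix an optimal clustering of $Q$, whose cost is at most $k\theta_s$. Consider a cluster $C$ with center $\mu$, and list its points as $v_1,v_2,\dots$ in order of arrival. With $B$ and $\theta$ as they are when $v_i$ is considered, put
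$$q_i=\big\langle(d(\mu,B)/K-r_C)_+\,/\,\theta\big\rangle.$$
This sequence is nonincreasing.

By (1), $v_i$ is taken with probability $\lesssim(d(v_i,\mu)+r_C)/\theta_s+q_i$. The first terms sum to $O(k)$ over all of $Q$. It remains to show that $\mathbb E\sum_iq_i\lesssim1$ for each cluster.

By (1) again, a core point $v_i$ is taken with probability at least $q_i$. Once a core point is taken, all later $q_i$ are zero. Hence for every order,
$$\mathbb E\sum_{i:\,v_i\text{ in the core}}q_i\le1.$$

Let $n_i$ be the number of core points among $v_1,\dots,v_i$, and let $M=\max_i\frac i{1+n_i}$. With $q_{|C|+1}=0$, summation by parts gives
$$\sum_iq_i=\sum_ii\,(q_i-q_{i+1})\le M\sum_i(1+n_i)(q_i-q_{i+1})=M\Big(q_1+\sum_{i:\,v_i\text{ in the core}}q_i\Big).$$

Since $M$ depends only on the order, $\mathbb E\sum_iq_i\le2\,\mathbb EM$. Hoeffding's (1963) inequality for sampling without replacement gives $\Pr(n_i<i/4)\le e^{-i/8}$. So $\mathbb EM\le4+\sum_iie^{-i/8}\lesssim1$. ∎

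**Proof of Lemma 3(c).** Fix an optimal clustering of $X$. Let $\mathcal E$ be the event that each cluster has at most half of its core in $X_s$. By Markov's inequality, each cluster violates this with probability at most $2s/n$.

For an order in $\mathcal E$, apply Claim 10 to a cluster $C$ with center $\mu$, using $m\ge|C|/4$ and $\theta_n\lesssim opt/k$. For $y\in C$, inequality (1) then gives
$$\mathbb E[d(y,B_n)\mid\text{order}]\lesssim d(y,\mu)+r_C+\frac{opt}{k|C|}.$$
The right-hand sides sum to at most $4\,opt$. ∎

### A.3 Upper bounds

Let $O$ be an optimal set of centers. For a set $S$, define
$$Z(S)=\sum_{y\in X}\big(d(y,S)-d(y,O)\big)_++\max_{y\in X}d(y,S).$$
Then $cost(S)\le opt+Z(S)$, and $Z$ can only decrease as centers are added.

**Claim 11.** *Let $\max\{1,100w\}\le t<t'\le n$. Run $\mathrm{Coarse}(w)$ on the whole stream, and run $\mathrm{Refine}(B_t,\theta_t)$ on $x_{t+1},\dots,x_{t'}$.*

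*(i) Refine takes $O(kt'/t)$ points in expectation.*

*(ii) There is a constant $C_1\ge1$ such that, if $t'=n$, the set $S$ of all points taken by the two algorithms satisfies* $\ \mathbb E[Z(S)\mathbf 1_{\mathcal E}]\le C_1\frac tn\,opt$.

*Proof.* Since $t>s$, the set $B_t$ contains $x_{s+1}$ and is nonempty. Given the first $t$ points and $B_t$, the remaining points are in uniformly random order.

(i) Each of $x_{t+1},\dots,x_{t'}$ has the same conditional distribution. Combine Theorem 2(a) with Lemma 3(a).

(ii) For each $y$, fix a nearest center $o(y)\in O$. Call $y$ *early* if $y\in X_t$ or $o(y)\in X_t$. This event depends only on the order and has probability at most $2t/n$. By Lemma 3(c),
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_{y\text{ early}}d(y,S)\Big]\le\frac{2t}n\sum_y\sigma(y)\lesssim\frac tn\,opt.$$
This bounds the contribution of the early points to both terms of $Z$.

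Every other point has $d(y,S)\le\theta_t$, by Line 1 of Algorithm 1. Apply Theorem 2(b) to each $o\in O\setminus X_t$. It follows that the other points contribute at most $(11k+1)\,\mathbb E\theta_t$ to $\mathbb EZ(S)$. Finally,
$$k\,\mathbb E\theta_t\lesssim\mathbb E\,opt(X_t)\le\mathbb E\sum_{x\in X_t}d(x,O)=\frac tn\,opt.\qquad∎$$

We now fix $c=1/(200C_1)$. By Markov's inequality, whenever $t\le c\varepsilon n$ in Claim 11(ii),
$$\Pr\big(\mathcal E\text{ holds and }Z(S)>\varepsilon\cdot opt\big)\le0.01.\tag{3}$$

All our algorithms use polynomially many arithmetic operations and calls to the offline algorithm. So we only need to bound their costs and their numbers of centers.

**Proof of Theorem 4.** If $n\le2k/\gamma$ the claim is immediate. Otherwise $\gamma n/2\le t\le\gamma n$ and $s\le t/k\le n/(200k)$. So $\Pr(\mathcal E)\ge0.99$. By (3), the cost is at most $(1+\varepsilon)opt$ with probability at least $0.98$.

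Refine takes $O(k/\gamma)$ points in expectation, by Claim 11(i). We have $\max\{1,100w\}\ge t/(100k)$. So by Lemma 3(a) and (b),
$$\mathbb E\big[|B_n|\mathbf 1_{\mathcal F}\big]\lesssim k+\sum_{u=\max\{1,100w\}}^n\frac ku\lesssim k\ln\frac{200k}\gamma\lesssim k\log k+\frac k\varepsilon.$$
By Markov's inequality, the bound on the number of centers holds with probability at least $0.98$. ∎

**Proof of Theorem 6.** Here $s=0$, so $\mathcal E$ always holds. If $n\le N_0$, the cost is zero. Otherwise $\gamma n>2k$, so some $j$ satisfies $\gamma n/2<t_j\le\gamma n$. This copy of Refine runs to the end of the stream, and (3) bounds the cost.

At most $1+\log_2(n/k)$ copies are started. By Claim 11(i), each takes $O(k/\gamma)$ points in expectation. Line 1 takes $O(k/\gamma)$ points. By Lemma 3(a), $\mathbb E|B_n|\lesssim\sum_{u\le n}\langle k/u\rangle\lesssim k\log\frac{2n}k$. Markov's inequality completes the proof. ∎

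**Proof of Theorem 8.** Run Algorithm 4 with $N_j=\lceil4t_j^2/(c^2k)\rceil$, and let $S$ be its output. In addition, and independently, take each $x_t$ with probability $\langle200\sqrt{k/t}\rangle$.

*Number of centers.* Line 1 takes $O(k)$ points, and Coarse takes $O(k\log\frac{2n}k)$ in expectation. The additional sample has expected size $O(\sqrt{nk})$. By Claim 11(i), copy $j$ of Refine takes $O(\min\{t_j,\,nk/t_j\})$ points in expectation. These terms decay geometrically on both sides of $t_j\approx\sqrt{nk}$. So the expected total is $O(\sqrt{nk})$, and by Markov's inequality a bound of this order holds with probability $0.99$.

*Cost.* Assume $n>N_0$, since otherwise the cost is zero. Put $\eta=\sqrt{k/n}$, so that $\eta<c/2$ and $c\eta n>2k$. Some $j$ satisfies $c\eta n/2<t_j\le c\eta n$, and for this $j$ we have $N_j\ge n$. By (3), with probability at least $0.99$, both
$$\Phi:=cost(S)\le(1+\eta)\,opt\qquad\text{and}\qquad\max_yd(y,S)\le\eta\cdot opt.$$

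Condition on such an outcome. If $\Phi\le opt$ we are done. Otherwise every point costs at most $\eta\Phi$. The additional sample contains a subsample that includes each point independently with probability $200\eta$. The total cost of the points in this subsample has mean $200\eta\Phi$ and variance at most $200\eta^2\Phi^2$. By Chebyshev's inequality, it is at least $\eta\Phi$ with probability at least $0.99$. These points are now centers, so the final cost is at most $(1-\eta)(1+\eta)\,opt\le opt$. ∎

### A.4 Lower bounds

**Proof of Theorem 5.** Let
$$G=\lfloor k/2\rfloor,\qquad N=\Big\lfloor\min\Big\{\frac1{100\varepsilon},\ \frac12\sqrt{n/G}\Big\}\Big\rfloor.$$
If $N=0$, the claimed bound is $O(k)$, and a dataset with exactly $k$ distinct locations forces $\ell\ge k$. Assume $N\ge1$, and suppose for contradiction that $\ell\le GN/32$. We may stop the algorithm once it has taken $\ell$ points.

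*The dataset.* There are $G$ groups. Each has one key and $N$ stars, and each star consists of a hub and some leaves. Since $n\ge4GN^2$, at least $n/2$ points remain to be leaves. Spreading them evenly gives every star at least $m$ leaves, where $m\ge n/(4GN)\ge N$.

In each group $g$, choose a *special* star $i_g$ uniformly and independently. Using orthonormal vectors $v_g,u_{g,i},u'_{g,i},e_y$, place

- each leaf $y$ of star $(g,i)$ at $3v_g+u_{g,i}+2e_y$;
- the hub of star $(g,i)$ at $3v_g+u_{g,i}+\sqrt2\,u'_{g,i}$;
- the key of group $g$ at $3v_g-u_{g,i_g}$.

A leaf is at squared distance $6$ from its hub. If its star is not special, it is also at squared distance $6$ from its key. It is at squared distance at least $8$ from every other point. A non-special hub is at squared distance $4$ from its key, and at least $6$ from every other point.

Let $R$ be the cost of the reference solution made of the keys and the special hubs. Then $opt\le R\le6n$. Under any set of centers, a point that is not a center pays at least its reference cost. A leaf of a special star whose hub is not a center pays at least $2$ more. So if the algorithm misses $M$ special hubs, then
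$$cost(S)\ge R+2mM-8\ell.$$
If $M>G/4$, this gives
$$cost(S)-R>\frac{mG}2-\frac{GN}4\ge\frac{mG}4\ge\frac n{16N}\ge6\varepsilon n\ge\varepsilon R,$$
and the algorithm fails.

*Many special hubs are missed.* Let $H_g$ be the set of hubs of group $g$ that are taken before its key arrives. Only the location of this key depends on $i_g$, so $H_g$ is independent of $i_g$. Hence $H_g$ contains the special hub with probability $\mathbb E|H_g|/N$. The special hub arrives after the key with probability $1/2$. Therefore
$$\mathbb E[G-M]\le\frac G2+\frac\ell N\le\frac{17}{32}G.$$

By Markov's inequality, $\Pr(M\le G/4)\le17/24$. So for some choice of special stars, the success probability is below $0.9$. This contradiction shows that $\ell>GN/32=\Omega(\min\{k/\varepsilon,\sqrt{nk}\})$. ∎

**Proof of Theorem 7.** Let
$$G=\lfloor k/2\rfloor-1,\qquad h=\lfloor1/(250\varepsilon)\rfloor,\qquad N=Gh,\qquad L_j=Nh^{3j}.$$
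We choose $k_0$ and $\varepsilon_0$ so that $G$ and $h$ exceed sufficiently large constants. Let $J$ be the largest index with $L_J\le n$. Then $J\ge1$. Also $n<L_{J+1}\le k\varepsilon^{-7J}$, so $J\ge\frac{\log(n/k)}{7\log(1/\varepsilon)}$.

*The dataset.* Each level $j\in\{1,\dots,J\}$ has $N$ stars. A uniformly random set of $G$ of them is special, independently for each level. We create $n$ distinct points with independent random labels. For each level $j$ and each of its stars, a point is

- a hub of that star with probability $1/L_j$;
- a leaf of that star with probability $2h/L_j$.

A point is a key of level $j$ with probability $1/L_j$. With the remaining probability it has level $0$.

Let $D_j=(2n)^j$. Two points whose higher level is $j$ have cost $2D_j$, with two exceptions inside level $j$, where the cost is $D_j$:

- a hub and a leaf of the same star;
- a key and any point that is not a leaf of a special star.

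Then $d^{1/z}$ is a metric. Indeed, in every triangle either the two longest sides are equal, or all three sides are within a factor of $2$.

The labels are independent and identically distributed, so every prefix of the stream is a dataset in random order. The algorithm does not know $n$. It must therefore be a $(1+\varepsilon)$-approximation on each prefix with probability at least $0.9$.

*A typical prefix.* Fix $j$ and consider the first $L_j$ points. Call a star of level $j$ *exposed* if this prefix contains at least $h$ of its leaves and exactly one of its hubs, and that hub lies in the first half of the prefix. Consider the following events.

1. The first key of level $j$ lies in the second half of the prefix.
2. At least $N/6$ stars of level $j$ are exposed.
3. The prefix has at most $4Nh$ points of level $j$, and at most $G$ points of higher levels.

As $h\to\infty$, the probability of the first event tends to $e^{-1/2}-e^{-1}>0.23$. The label counts of any two stars, in each half, approach independent Poisson variables in total variation. A star is exposed with limiting probability $1/(2e)>1/6$. So by Chebyshev's inequality, the probability of the second event tends to $1$.

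The two counts in the third event are binomial, with means at most $3Nh$ and $6G/h$. By Chebyshev's and Markov's inequalities, its probability also tends to $1$. These limits are uniform in $G$ and $j$. Hence all three events hold together with probability at least $0.22$.

*The algorithm must take many points of level $j$.* Suppose the three events hold, and that at most $N/100$ points of level $j$ are taken before its first key. Then at least $N/8$ exposed stars have had their hub rejected.

The special stars of level $j$ are independent of the labels and of all decisions before that key. So by Chebyshev's inequality, with conditional probability at least $0.99$, at least $G/16$ of these stars are special. Suppose this also happens.

Consider a reference solution for the prefix that consists of:

- one key of level $j$;
- one hub from each special star of level $j$ that has a hub in the prefix;
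- all points of higher levels;
- one point of a lower level.

It has at most $2G+2\le k$ centers. The lower levels contribute at most $D_j$ to its cost $R$, and $R\le9NhD_j$.

Under the algorithm's centers, every point of level $j$ that is not taken pays at least its reference cost. The special stars with a rejected hub have at least $Gh/16=N/16$ leaves, and each of these pays $D_j$ more unless it is taken. So if the algorithm takes at most $N/100$ points of level $j$ from the prefix, its cost on the prefix is at least
$$R-D_j+\Big(\frac N{16}-\frac{2N}{100}\Big)D_j\ \ge\ R+\frac N{25}D_j\ >\ (1+\varepsilon)R.$$

Thus, with probability at least $0.21$, the algorithm either fails on this prefix or takes more than $N/100$ points of level $j$. It fails with probability at most $0.1$. So it takes at least $N/1000$ points of level $j$ in expectation.

Summing over the levels gives $JN/1000$ expected centers on the random dataset. Some fixed dataset therefore attains this bound. ∎

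## Appendix B. Auxiliary claim

**Claim 12.** *Suppose $u$ of $t$ items are drawn uniformly without replacement, and $h$ of the $t$ items are marked. The number $m$ of marked items drawn satisfies*
$$\mathbb E\frac1{m+1}\le\frac{t+1}{(h+1)(u+1)}.$$

*Proof.* We have $\frac1{m+1}\binom hm=\frac1{h+1}\binom{h+1}{m+1}$. By Vandermonde's identity,
$$\mathbb E\frac1{m+1}=\frac{\sum_{m\ge0}\binom{h+1}{m+1}\binom{t-h}{u-m}}{(h+1)\binom tu}\le\frac{\binom{t+1}{u+1}}{(h+1)\binom tu}=\frac{t+1}{(h+1)(u+1)}.\qquad∎$$
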